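# A Sharp Bias-Variance Trade-off for the Number of Samples a Generative Model Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Generated data increasingly stands in for real data, while theory still judges a generative model by the distance of its fitted distribution to the target. We ask how many i.i.d. generations of a model trained on $N$ points can be jointly indistinguishable from real samples. For $s$-smooth densities in $d$ dimensions, the answer is of order $\max\{\sqrt N,N^{4s/(4s+d)}\}$. This is polynomially more than the $N^{2s/(2s+d)}$ certified by density estimation. For $K$ independent binary tokens, it is $\max\{\sqrt N,N/\sqrt K\}$ instead of $N/K$. Both answers follow from matching bounds at every batch size $m$: unless copying the training set is better, $N$ training points act like $N^2/m$. The upper bound for smooth densities rests on a general information-theoretic bias-variance inequality. The lower bounds hold for arbitrary learners and rest on kernel scores. They also show that overfitting is necessary: every rate-optimal estimator of a smooth density is a polynomially suboptimal generator.

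## 1 Introduction

A generative model is trained once and then sampled many times. Its outputs are collected into synthetic datasets, used for Monte Carlo estimates, and fed to other learning algorithms. All of these uses treat a batch of generations as a batch of real observations. It is therefore important to know how large the batch may become before this is wrong.

Gruber & Buettner (2024) split the excess kernel score of a generative model into a bias and a distributional variance. In their experiments, mode collapse appears in the bias, and they contrast it with overfitting, which raises the variance. Their decomposition gives the two terms equal weight, as does the usual risk of a density estimator.

Their variance estimator, however, exposes an asymmetry. A single generation follows the average model and is affected only by the bias. The variance appears only as dependence between generations of the same model. This raises the question of what the two terms cost a user who sees nothing but generations, and how a learner should balance them.

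Our **contributions** are as follows.

- We determine, up to constants, the minimax error of a batch of $m$ generations for smooth densities and for product distributions (Section 3). Copying the training set is minimax optimal when $s\le d/4$.
- We prove two inequalities that hold on general outcome spaces (Section 4). The first bounds the batch error by a bias term with weight of order $m/N$ and a variance term with weight of order $(m/N)^2$. The second shows that a small batch error forces a small excess score for every bounded kernel.
- We show that optimal generation and optimal density estimation are incompatible, and we derive consequences for language models and ensembles (Section 5).

## 2 Background

This section recalls kernel scores, the bounds that were available for our question, and related work on synthetic data.

Throughout, $\mathcal Y$ is a standard Borel space and $X_1,\dots,X_N\sim Q$ are i.i.d. A **learner** maps these points, possibly with independent randomness, to a distribution $\hat P$ on $\mathcal Y$. A batch of $m$ i.i.d. draws from $\hat P$ has the law
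$$M_m:=\mathbb E\big[\hat P^{\otimes m}\big].$$

We write $Pf=\int f\,dP$ and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The Hellinger distance $H$ is a metric on finite measures. For probability measures, $H^2$ is jointly convex and subadditive over products. It satisfies $\mathrm{TV}^2\le H^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$ (Tsybakov, 2009).

### 2.1 Kernel Scores

Let $k$ be a bounded positive semi-definite (p.s.d.) kernel with a measurable feature map into a separable Hilbert space. For a signed measure $\nu$, put $\|\nu\|_k^2=\iint k\,d\nu\,d\nu$. The excess kernel score of $P$ is the squared maximum mean discrepancy $\|P-Q\|_k^2$ (Gretton et al., 2012). Gruber & Buettner (2024) show
$$\mathbb E\|\hat P-Q\|_k^2=\underbrace{\|\mathbb E\hat P-Q\|_k^2}_{\text{Bias}}+\underbrace{\mathbb E\|\hat P-\mathbb E\hat P\|_k^2}_{\text{Variance}}. \tag{1}$$
The bias is a function of $M_1$, whereas the variance equals $\int k\,d(M_2-M_1^{\otimes2})$.

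### 2.2 Density Estimation and Finite de Finetti Theorems

Three classical bounds apply to $M_m$. First, convexity and subadditivity give
$$H^2(M_m,Q^{\otimes m})\le m\,\mathbb E H^2(\hat P,Q). \tag{2}$$
Minimax density estimation (Yang & Barron, 1999) thus certifies batches of order $N^{2s/(2s+d)}$ for $s$-smooth densities.

Second, let $\hat P$ be the empirical distribution. If no training index is drawn twice, the batch has law $Q^{\otimes m}$. This gives the birthday bound (Diaconis & Freedman, 1980)
$$H^2(M_m,Q^{\otimes m})\le m(m-1)/N. \tag{3}$$

Third, consider an urn with $N$ balls in $K$ colours. Stam (1978) proved that the relative entropy of $m$ draws without replacement, with respect to $m$ draws with replacement, is at most
$$\frac{(K-1)m(m-1)}{2(N-1)(N-m+1)}.$$
Draws without replacement from the training set have law $Q^{\otimes m}$. By convexity, the empirical distribution on a $K$-letter alphabet therefore satisfies
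$$H^2(M_m,Q^{\otimes m})\le (K-1)m^2/N^2\qquad\text{for }m\le N/2. \tag{4}$$

Diaconis & Freedman (1988) prove related results for one-dimensional exponential families, and Gavalakis et al. (2024) survey the area. Lower bounds in that literature concern exchangeable laws that are far from every i.i.d. mixture. They do not apply here, because our target is itself i.i.d. and the obstacle is that it must be learned.

### 2.3 Synthetic Data

The closest formulation is sample amplification (Axelrod et al., 2020; 2022). There, an algorithm turns $N$ points into more than $N$ points that must fool a verifier who knows $Q$. We adopt this verifier. An amplifier, however, produces the whole dataset at once and may coordinate its outputs, so it obtains $N$ perfect samples for free. A trained model that is sampled independently cannot do this.

Awan & Cai (2020) show that a full-size sample from a fitted parametric model has the wrong joint law. Arora et al. (2018) detect generators through collisions. In particle physics, an equivalent sample size is defined relative to a chosen metric (Diefenbacher et al., 2026), whereas we require validity for all analyses. The cost of novelty and privacy constraints on a sampler is the subject of *Copying Up to Coincidence* (2026). We impose no such constraint.

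## 3 The Worth of a Generative Model

We now state the main result. Its proof, and those of all later statements, can be found in Appendix B.

**Definition 3.1.** The **batch error** of a learner at $Q$ is $H^2(M_m,Q^{\otimes m})$. For a class $\mathcal Q$ of targets, let
$$\mathcal E(\mathcal Q,N,m)=\inf_{\text{learners}}\ \sup_{Q\in\mathcal Q}H^2(M_m,Q^{\otimes m}).$$
The **worth** $W_\delta(\mathcal Q,N)$ is the largest $m$ with $\mathcal E(\mathcal Q,N,m)\le\delta$.

The batch error is nondecreasing in $m$. If it is at most $\delta$, then replacing $m$ real samples by $m$ generations changes the output law of any procedure by at most $\sqrt\delta$ in total variation. Test levels, coverage probabilities, and learning guarantees all carry over up to this error.

We consider two classes.

- The **smooth class** $\mathcal H_s$ consists of the densities on $[0,1]^d$ with $1/2\le q\le2$ and $\|q-1\|_{C^s}\le R$. Here $s,R>0$, and $C^s$ is the Hölder norm with $\lceil s\rceil-1$ derivatives.
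- The **token class** $\mathcal B_K$ consists of all product distributions on $\{-1,1\}^K$.

A learner may output any distribution, including one outside the class or without a density.

**Theorem 3.2.** *For all $2\le m\le N$,*
$$\mathcal E(\mathcal H_s,N,m)\asymp\min\bigg\{1,\ \underbrace{\frac{m^2}{N}}_{\text{Copying}},\ \underbrace{m\Big(\frac{m}{N^2}\Big)^{\frac{2s}{2s+d}}}_{\text{Generalizing}}\bigg\}, \tag{5}$$
$$\mathcal E(\mathcal B_K,N,m)\asymp\min\Big\{1,\ \frac{m^2}{N},\ \frac{m^2K}{N^2}\Big\}. \tag{6}$$
*The constants in (5) depend only on $s,d,R$, and those in (6) are absolute. In particular, for every sufficiently small fixed $\delta>0$,*
$$W_\delta(\mathcal H_s,N)\asymp\max\big\{\sqrt N,\,N^{\frac{4s}{4s+d}}\big\},\qquad W_\delta(\mathcal B_K,N)\asymp\max\big\{\sqrt N,\,N/\sqrt K\big\}.$$

The upper bound in (6), and the one in (5) for $s\le1$, follow quickly from (3) and (4). To our knowledge, both lower bounds and the upper bound for general $s$ are new.

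Let $\varepsilon(N)$ be the usual estimation rate, namely $N^{-2s/(2s+d)}$ or $K/N$. Then both statements read
$$\mathcal E\asymp\min\big\{1,\ m^2/N,\ m\,\varepsilon(N^2/m)\big\}.$$
Compared with (2), the training set acts as if it had $N^2/m$ points.

**Example 3.3.** For twice differentiable densities in four dimensions, both (2) and (3) certify order $N^{1/2}$ generations. The worth is of order $N^{2/3}$. In eight or more dimensions, no learner beats copying by more than a constant factor.

**Example 3.4.** Take $K=10^6$ tokens and $N=10^9$, and ignore constants. Bound (2) certifies $10^3$ generations and copying certifies $3\cdot10^4$. The worth is $10^6$, and no choice of architecture can increase its order.

**The Exchange Rate between Bias and Variance.** For $\mathcal H_s$, our learner works on a grid of $K$ cells. A density estimator at this resolution has bias $K^{-2s/d}$ and variance $K/N$. In contrast, we bound the batch error by a constant times
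$$m\Big(\underbrace{K^{-2s/d}}_{\text{Bias}}+\frac mN\cdot\underbrace{\frac KN}_{\text{Variance}}\Big). \tag{7}$$
Variance is cheaper than bias by the factor $m/N$, so the best generator uses a much finer resolution than the best estimator. The resulting exponent $4s/(4s+d)$ and the threshold $s=d/4$ are familiar from the estimation of quadratic functionals (Bickel & Ritov, 1988; Birgé & Massart, 1995).

## 4 General Upper and Lower Bounds

Two difficulties stand behind Theorem 3.2. For the upper bound, high-order bias corrections produce negative densities, which cannot be sampled. Clipping restores a bias that is too large when cells contain few points. For the lower bound, a learner may output arbitrarily irregular distributions, so the variance of a test statistic is not under our control. We resolve each difficulty with a general inequality.

### 4.1 An Information-Theoretic Bias-Variance Bound

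Let $N\ge4$ and $\ell=\lfloor N/4\rfloor$, so that $\ell\ge N/7$. Fix a symmetric statistic $T=T(X_{1:N})$ with values in a standard Borel space, and a reference law $\Pi$ on $\mathcal Y^N$. The **pinned learner** draws $J$ uniformly from $\{0,\dots,\ell-1\}$ and outputs
$$\hat P=\Pi\big(X_{J+1}\in\cdot\mid T,X_{1:J}\big),$$
evaluated at the observed data. This is always a probability distribution, and it does not depend on $m$.

With all expectations taken under $Q^{\otimes N}$, define
$$B=\mathbb E\,\mathrm{KL}\big(Q^{\otimes N}(\cdot\mid T)\,\big\|\,\Pi(\cdot\mid T)\big),\qquad V=I(T;X_{1:3\ell}).$$
The term $B$ measures the structure of $Q$ that is missed by $T$ and $\Pi$. The term $V$ measures how much $T$ remembers about the particular training set.

**Theorem 4.1.** *If $Q^{\otimes N}\ll\Pi$ and $1\le m\le\ell$, the pinned learner satisfies*
$$\mathrm{KL}(Q^{\otimes m}\|M_m)\le\underbrace{\frac m\ell\,B}_{\text{Bias}}+\underbrace{\frac{m(m-1)}{2\ell^2}\,V}_{\text{Variance}}.$$

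A constant $T$ recovers the bound of Yang & Barron (1999) up to a constant. Conditioning on a random number of coordinates is the pinning technique of Montanari (2008) and Raghavendra & Tan (2012). Berta et al. (2024) use such conditioning for de Finetti bounds of order $m^2/N$. We gain a second factor $1/N$ because the training points are independent before conditioning on $T$.

Our main use is the following. Let $\mu$ be a probability measure, $\varphi$ a bounded vector of features, and $\mu_\theta\propto e^{\langle\theta,\varphi\rangle}\mu$. Take $T=\sum_i\varphi(X_i)$ and $\Pi=\mu^{\otimes N}$. Every $\mu_\theta^{\otimes N}$ has the same conditional law given $T$ as $\Pi$. The chain rule therefore gives
$$B\le N\inf_\theta\mathrm{KL}(Q\|\mu_\theta). \tag{8}$$

### 4.2 Kernel Scores of an Indistinguishable Model

**Theorem 4.2.** *Let $\hat P$ be any random distribution with $H^2(M_m,Q^{\otimes m})\le\delta$, where $m\ge2$ and $0<\delta\le1$. Let $k$ be a p.s.d. kernel with $k(y,y)\le\Lambda$ for all $y$, and put $v=\iint k^2\,dQ\,dQ$. Then, for an absolute constant $C$ and all $t>0$,*
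$$\mathbb E\min\big\{\|\hat P-Q\|_k^2,\ t\big\}\le C\Big(\frac{\sqrt{\delta v}}{m}+\frac{\delta\Lambda}{m^2}+\delta t\Big).$$

Without truncation, the left side is the sum of bias and variance in (1). The truncation accounts for training runs that fail with probability of order $\delta$.

For a narrow kernel, $v$ is small. A model that can imitate $m$ real samples must then typically score as well as an empirical distribution of about $m^2$ real samples. The first two terms on the right lead to the generalizing and copying regimes of Theorem 3.2.

## 5 Applications

We apply these results to density estimators, language models, and ensembles.

### 5.1 Density Estimators

Generative models are commonly justified by showing that they estimate a smooth density at the minimax rate. Oko et al. (2023) give such a result for diffusion models. The next theorem shows that this goal conflicts with generating large batches.

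**Theorem 5.1.** *There are $c,C>0$, depending only on $s,d,R$, with the following property. Suppose a learner has batch error at most $\delta\in(0,c]$ on all of $\mathcal H_s$ for some $m\ge2$. With $u=m/\delta$,*
$$\sup_{Q\in\mathcal H_s}\mathbb E\,\mathrm{TV}(\hat P,Q)\ge\frac{c}{\log u}\min\Big\{1,\frac{u^{d/(4s)}}{\sqrt N}\Big\}-\frac C{\sqrt u}.$$

Fix a small $\delta$, so that $m\le N$ by Theorem 3.2. Suppose a learner attains the minimax total variation risk $N^{-s/(2s+d)}$ up to logarithmic factors. Theorem 5.1 then limits it to $N^{2s/(2s+d)}$ generations, again up to logarithmic factors. This is polynomially below the worth for every $s$ and $d$. The conclusion also covers learners that are optimal in $L^2$, Hellinger, or log-loss, since each of these risks controls total variation.

Conversely, if $s\le d/4$, every learner that attains the order of the worth has worst-case total variation risk at least of order $1/\log N$.

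### 5.2 Language Models

**Corollary 5.2.** *Let $\varphi:\mathcal Y\to\{0,\dots,L\}^K$ be any count features and $\mu$ any base distribution. For all $Q\ll\mu$ and $m\le N/4$, the pinned learner satisfies*
$$\mathrm{KL}(Q^{\otimes m}\|M_m)\le7m\inf_\theta\mathrm{KL}(Q\|\mu_\theta)+25\,\frac{m(m-1)K\log(NL+1)}{N^2}.$$

No bound on the parameters and no lower bound on probabilities is required. For example, let $\varphi$ count the $n$-grams of a string of length $L$, padded at the start, and let $\mu$ be uniform. The first term then vanishes for every $n$-gram model $Q$.

Thus, up to a logarithmic factor, $m\sqrt K$ training strings suffice for $m$ generations. The token class is a special case with $K$ binary features. By (6), the dependence on $K$ cannot be improved in general, except by copying when $K\gtrsim m^2$.

### 5.3 Ensembles

An ensemble trained on $N$ points in total is itself a learner. The lower bounds therefore apply whatever its size and whatever the covariance between its members.

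Theorem 3.2 also covers the two-stage design of Gruber & Buettner (2024). There, one learner is run on $n$ independent training sets, and each model is sampled $m$ times. The resulting law is $M_m^{\otimes n}$. Since $1-H^2/2$ is multiplicative, its minimax squared Hellinger distance from $nm$ real samples is of order $\min\{1,n\,\mathcal E(\mathcal Q,N,m)\}$.

## 6 Limitations

The batch error averages over the training set, so it describes users who do not see that set. It does not reward novelty or privacy. It also demands validity for every analysis, and a fixed analysis may tolerate much larger batches.

Our learner for $\mathcal H_s$ knows $s$ and $m$, and we make no claim about its running time. The $N^2/m$ law is proved for the two classes of Theorem 3.2 and is not claimed for all classes. Sparse models, unknown smoothness, and generation conditional on continuous prompts remain open. We report no experiments.

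## 7 Conclusion

We determined how many real samples a generative model can replace, for smooth densities and for product distributions. In a batch of $m$ generations, variance is discounted relative to bias by the factor $m/N$. For smooth densities, the best generators must therefore overfit, and in high dimensions copying is already optimal.

## Impact Statement

The optimality of copying is a statement about one statistical criterion. Models that reproduce training data can violate privacy and copyright. Indistinguishability from real data should not be taken as evidence that a model avoids these risks.

## A Overview

Appendix B.1 proves Theorem 4.1 and Corollary 5.2, and Appendix B.2 derives the upper bounds of Theorem 3.2. Appendix B.3 proves Theorem 4.2. Appendices B.4 and B.5 derive the lower bounds of Theorem 3.2 and Theorem 5.1.

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $s,d,R$ in statements about $\mathcal H_s$ and are absolute elsewhere.

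## B Missing Proofs

### B.1 The Pinned Learner

We may assume $B,V<\infty$. Put $F_j=(T,X_{1:j})$ and $\hat P_j=\Pi(X_{j+1}\in\cdot\mid F_j)$. Writing $\mathcal L$ for laws under $Q^{\otimes N}$, define
$$a_j=I(X_{j+1};F_j),\qquad b_j=\mathbb E\,\mathrm{KL}\big(\mathcal L(X_{j+1}\mid F_j)\,\|\,\hat P_j\big).$$

The chain rule gives $\sum_{j<N}b_j=B$. Since the $X_i$ are independent, $a_j=I(X_{j+1};T\mid X_{1:j})$, and hence $\sum_{j<3\ell}a_j=V$.

By symmetry of $T$, all of $X_{j+1},\dots,X_N$ have the same conditional law given $F_j$. For $j+i<3\ell$, this implies
$$I(X_{j+i+1};F_{j+i}\mid F_j)=a_{j+i}-a_j. \tag{9}$$
So the $a_j$ are nondecreasing in this range, and $a_{2\ell}\le V/\ell$.

Fix $j<\ell$. The block $X_{j+1:j+m}$ has law $Q^{\otimes m}$. Joint convexity, the chain rule, and (9) give
$$
\begin{aligned}
\mathrm{KL}\big(Q^{\otimes m}\,\|\,\mathbb E\hat P_j^{\otimes m}\big)
&\le\mathbb E\,\mathrm{KL}\big(\mathcal L(X_{j+1:j+m}\mid F_j)\,\|\,\hat P_j^{\otimes m}\big)\\
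&=\sum_{i=0}^{m-1}\mathbb E\,\mathrm{KL}\big(\mathcal L(X_{j+i+1}\mid F_{j+i})\,\|\,\hat P_j\big)\\
&=m\,b_j+\sum_{i=0}^{m-1}(a_{j+i}-a_j).
\end{aligned}
$$
The last step uses that $\hat P_j$ is a function of $F_j$.

For each $i<m\le\ell$, telescoping yields
$$\sum_{j<\ell}(a_{j+i}-a_j)\le i\,a_{2\ell}\le iV/\ell.$$
Averaging over $j<\ell$ and using convexity once more proves Theorem 4.1. ∎

In Corollary 5.2, $T$ takes at most $(NL+1)^K$ values, so $V\le K\log(NL+1)$. The claim follows from (8) and $\ell\ge N/7$. ∎

### B.2 Upper Bounds in Theorem 3.2

The terms $1$ and $m^2/N$ follow from $H^2\le2$ and (3). If $m>N/2$, the third terms of (5) and (6) are at least $1/4$. We may thus assume $m\le N/2$.

For $\mathcal B_K$, output the product of the empirical marginals. The batch law is then a product over the $K$ coordinates. Applying (4) to each coordinate gives the bound $Km^2/N^2$.

For $\mathcal H_s$, we first treat a single cell. Let $p=\lceil s\rceil$, and let $\varphi:[0,1]^d\to\mathbb R^D$ list the nonconstant monomials of degree at most $p$. Let $\mu$ be Lebesgue measure on the cube, and put $T_n=\sum_{i\le n}\varphi(X_i)$.

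**Lemma B.1.** *If the $X_i$ are i.i.d. with a density in $[1/4,4]$ and $n\ge8D$, then $I(T_n;X_{1:3\lfloor n/4\rfloor})\le C$.*

*Proof.* The vectors $\partial_a\varphi(x)$, over all points $x$ and coordinates $a$, span $\mathbb R^D$. Otherwise a nonzero combination of the monomials would be constant. Hence there are coordinates $a_1,\dots,a_D$ for which
$$\mathcal J(x_1,\dots,x_D)=\det\big(\partial_{a_1}\varphi(x_1),\dots,\partial_{a_D}\varphi(x_D)\big)$$
is a nonzero polynomial.

Let $Z_i$ be coordinate $a_i$ of $X_i$, and condition on all other coordinates of $X_{1:D}$. The conditional density of $Z=(Z_1,\dots,Z_D)$ is at most $16^D$. The polynomial map $Z\mapsto T_D$ has Jacobian $\mathcal J$. By Bézout's theorem, it is at most $p^D$-to-one outside the null set $\{\mathcal J=0\}$.

Write $h$ for differential entropy. Conditioning reduces entropy, so a change of variables gives
$$h(T_D)\ge-D\log16+\mathbb E\log|\mathcal J|-D\log p\ge-C.$$
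The last step holds because $\log|\mathcal J|$ is integrable on the cube and $X_{1:D}$ has density at most $4^D$.

The entropy power inequality states that $e^{2h/D}$ is superadditive for sums of independent vectors in $\mathbb R^D$ (Cover & Thomas, 2006). The sum $T_{n'}$ with $n'=n-3\lfloor n/4\rfloor\ge n/4$ contains at least $n/(8D)$ independent copies of $T_D$. Further independent summands do not decrease entropy. Therefore
$$h(T_{n'})\ge\tfrac D2\log\tfrac{n}{8D}-C.$$
Each coordinate of $T_n$ has variance at most $n$, so $h(T_n)\le\frac D2\log(2\pi en)$. The mutual information equals $h(T_n)-h(T_{n'})$, which is at most $C$. ∎

**Lemma B.2.** *For each $n\ge1$, there is a learner from $n$ points such that, for all $Q$ with a density in $[1/4,4]$ and all $m\ge0$,*
$$H^2(M_m,Q^{\otimes m})\le C\Big(m\inf_\theta\mathrm{KL}(Q\|\mu_\theta)+\frac{m(m-1)}{n^2}\Big).$$

*Proof.* If $n<8D$, use the empirical distribution and (3). Otherwise, use the pinned learner. For $m\le n/4$, apply Theorem 4.1, (8), and Lemma B.1. For $m>n/4\ge2$, we have $m(m-1)/n^2\ge1/32$, and the bound is trivial. ∎

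Now split $[0,1]^d$ into $K=b^d$ equal cubes. Let $Q_j$ be $Q$ conditioned on cube $j$, which we identify with the unit cube by rescaling. Its density $q_j$ lies in $[1/4,4]$.

Since $\|\log q\|_{C^s}\le C$, Taylor's theorem gives a polynomial $g_j$ of degree at most $p$ such that $e_j=\log q_j-g_j$ satisfies $|e_j|\le Cb^{-s}$. By Hoeffding's lemma,
$$\inf_\theta\mathrm{KL}(Q_j\|\mu_\theta)\le Q_je_j+\log Q_j\exp(-e_j)\le CK^{-2s/d}.$$

Let $n_j$ be the number of training points in cube $j$. Run the learner of Lemma B.2 independently in each occupied cube, and mix the outputs with weights $n_j/N$. Let $M'$ be the batch law obtained when each output is replaced by the true $Q_j$.

Condition on the training counts and on the cubes in which the generations fall, with $m_j$ generations in cube $j$. Both $M_m$ and $M'$ then become products over cubes. Moreover,
$$\mathbb E[m_j(m_j-1)\mid n_j]=m(m-1)n_j^2/N^2.$$
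Convexity, subadditivity, and Lemma B.2 give
$$H^2(M_m,M')\le C\,\mathbb E\sum_{j:\,n_j>0}\Big(m_jK^{-2s/d}+\frac{m_j(m_j-1)}{n_j^2}\Big)\le C\Big(mK^{-2s/d}+\frac{m^2K}{N^2}\Big).$$

The laws $M'$ and $Q^{\otimes m}$ differ only in the distribution of the cube labels. By (4), $H^2(M',Q^{\otimes m})\le Km^2/N^2$. The triangle inequality proves the bound (7). Choosing $b=\lceil(N^2/m)^{1/(2s+d)}\rceil$ gives the third term of (5). ∎

### B.3 Kernel Scores of an Indistinguishable Model

In this subsection, $H^2(M_m,Q^{\otimes m})\le\delta\le1$ and $m\ge2$. For an event $G$ determined by $\hat P$, let $M^G=\mathbb E[\hat P^{\otimes m}\mathbf 1_G]$. We use a truncated version of a standard change-of-expectation inequality (cf. Derumigny & Schmidt-Hieber, 2023).

**Lemma B.3.** *If $F$ is bounded and $Q^{\otimes m}F=0$, then*
$$|M^GF|\le\Big(\sqrt\delta+\sqrt{\mathbb P(G^c)}\Big)\Big(\sqrt{M^GF^2}+\sqrt{Q^{\otimes m}F^2}\Big).$$

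*Proof.* Since $M^G\le M_m$, we have $H^2(M^G,M_m)\le\mathbb P(G^c)$. The first factor therefore bounds $H(M^G,Q^{\otimes m})$. Write
$$dM^G-dQ^{\otimes m}=\big(\sqrt{dM^G}-\sqrt{dQ^{\otimes m}}\big)\big(\sqrt{dM^G}+\sqrt{dQ^{\otimes m}}\big)$$
and apply the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4.2.** We may assume $\Lambda>0$. We enlarge the kernel so that the variance of its test statistic is controlled by its mean, under every distribution $P$.

The kernel $\tilde k=k+k^2/\Lambda$ is p.s.d. and satisfies $|\tilde k|\le2|k|$. Put
$$z=z(P)=\|P-Q\|_{\tilde k}^2=\|P-Q\|_k^2+\|P-Q\|_{k^2}^2/\Lambda.$$
Since $\|Q\|_{k^2}^2=v$, the triangle inequality gives
$$w^2:=\iint\tilde k^2\,dP\,dP\le4\|P\|_{k^2}^2\le8(v+\Lambda z).$$

Let $\psi$ be a feature map of $\tilde k$, and define
$$U=\frac1{m(m-1)}\sum_{i\ne j}\big\langle\psi(Y_i)-Q\psi,\ \psi(Y_j)-Q\psi\big\rangle.$$
Let $\Sigma$ be the covariance operator of $\psi$ under $P$, and let $\Delta=P\psi-Q\psi$. Then $|\Delta|^2=z$. Also $\|\Sigma\|_{\mathrm{HS}}\le w$, because $\Sigma$ is dominated by the second-moment operator.

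Under $P^{\otimes m}$, the statistic $U$ has mean $z$. Its Hoeffding decomposition gives
$$\mathbb V(U)=\frac4m\langle\Delta,\Sigma\Delta\rangle+\frac{2\|\Sigma\|_{\mathrm{HS}}^2}{m(m-1)}\le\frac{4wz}m+\frac{4w^2}{m^2}.$$
Set $\alpha=\sqrt v/m$ and $\lambda=\Lambda/m^2$. Using $4wz/m\le z^2/16+64w^2/m^2$, we obtain
$$\mathbb V(U)\le z^2/16+544(\alpha^2+\lambda z). \tag{10}$$

Let $t_0=C_1(\alpha/\sqrt\delta+\lambda)$ for a large absolute constant $C_1$, and let $G=\{z(\hat P)\le t_0\}$.

If $z>t_0$, then (10) is at most $z^2/8$. Chebyshev's inequality gives $P^{\otimes m}(U>t_0/2)\ge1/2$. For $P=Q$, the same inequality gives $Q^{\otimes m}(U>t_0/2)\le\delta$.

Every event $E$ satisfies $\sqrt{M_m(E)}\le\sqrt{Q^{\otimes m}(E)}+\sqrt\delta$. Hence $M_m(U>t_0/2)\le4\delta$, and so $\mathbb P(G^c)\le8\delta$.

Put $e=\mathbb E[z(\hat P)\mathbf 1_G]=M^GU$. By (10), we have $M^GU^2\le C(\alpha^2+t_0e)$ and $Q^{\otimes m}U^2\le C\alpha^2$. Lemma B.3 yields $e\le C\sqrt\delta\,(\alpha+\sqrt{t_0e})$. Solving for $e$,
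$$e\le C(\sqrt\delta\,\alpha+\delta t_0)\le C(\sqrt\delta\,\alpha+\delta\lambda).$$
Finally, $\mathbb E\min\{\|\hat P-Q\|_k^2,t\}\le e+8\delta t$. ∎

We also need the corresponding bound on the bias.

**Lemma B.4.** *Let $\tau=\sqrt{m/\delta}$, and let $f$ satisfy $|f|\le\tau$ and $Qf^2\le2$. Let $G_1$ be an event determined by $\hat P$ with $\mathbb P(G_1^c)\le C_2\delta$. Then there is $G\subseteq G_1$ with*
$$\mathbb P(G^c)\le C\delta,\qquad\big|\mathbb E[(\hat Pf-Qf)\mathbf 1_G]\big|\le C/\tau,$$
*where $C$ depends only on $C_2$.*

*Proof.* Put $f_1=f$, $f_2=f^2/\tau$, and $\Delta_i=\hat Pf_i-Qf_i$. Note that $f_i^2\le f^2$.

The kernel $f_1\otimes f_1+f_2\otimes f_2$ has $\Lambda\le2\tau^2$ and $v\le16$. Theorem 4.2 with $t=1/(\delta m)$ gives
$$\mathbb E\min\{\Delta_1^2+\Delta_2^2,\ t\}\le C/m.$$
Let $G=G_1\cap\{\Delta_1^2+\Delta_2^2\le t\}$. Then $\mathbb P(G^c)\le C\delta$ and $\mathbb E[\Delta_i^2\mathbf 1_G]\le C/m$.

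Put $\omega=\mathbb E[\hat Pf^2\,\mathbf 1_G]$, and apply Lemma B.3 to $F=\frac1m\sum_jf_i(Y_j)-Qf_i$. Here $M^GF^2\le(C+\omega)/m$ and $Q^{\otimes m}F^2\le2/m$, so
$$|\mathbb E[\Delta_i\mathbf 1_G]|\le C\sqrt{1+\omega}\,/\,\tau.$$
For $i=2$, this gives $\omega\le2+C\sqrt{1+\omega}$, and hence $\omega\le C$. The case $i=1$ is then the claim. ∎

### B.4 Lower Bounds in Theorem 3.2

We use a hypercube of targets. A small bias forces the learner to correlate with the unknown vertex, and weak data makes such correlation costly in variance. This step is related to fingerprinting arguments (Dwork et al., 2015).

Let $\delta>0$ bound the batch error of a learner over the whole class. Put
$$\tau=\sqrt{m/\delta},\qquad r=C_0/\tau.$$
We first choose $C_0$ large and then assume $\delta\le c$ for a sufficiently small $c$. If $\delta>c$, there is nothing to prove. The constants $C$ in Steps 1–3 do not depend on $C_0$.

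**The hypercubes.** For $\mathcal B_K$, let $\phi(y)=y$. For $\sigma\in\{-1,1\}^K$, let $Q_\sigma$ be the product distribution with mean $r\sigma/\sqrt K$. In this case we may also assume
$$8Nr^2\le\tau^2. \tag{11}$$
Otherwise $\delta\ge c\,m/\sqrt N\ge c\min\{1,m^2/N\}$, and the claim already holds.

For $\mathcal H_s$, fix a smooth function $g$ supported inside the open unit cube, with $\int g=0$ and $\int g^2=1$. Let $b=\lfloor(c_0/r)^{1/s}\rfloor$ and $K=b^d$, so that
$$K\asymp(m/\delta)^{d/(2s)}. \tag{12}$$
Let $g_j$ be the copy of $g$ on the $j$-th grid cube, with unchanged height. Define
$$\phi_j=\sqrt K\,g_j,\qquad q_\sigma=1+r\sum_j\sigma_jg_j.$$
For small $c_0$, we have $r\|g\|_\infty\le1/2$ and all $q_\sigma$ lie in $\mathcal H_s$. The $\phi_j$ are orthonormal and have disjoint supports.

In both cases $r\le1$. With $Q_0$ the uniform distribution, we have
$$|\phi|^2\le CK,\qquad\theta:=Q_\sigma\phi=\frac{r\sigma}{\sqrt K},\qquad Q_\sigma[\phi\phi^\top]\preceq2I,\qquad\mathrm{KL}(Q_\sigma\|Q_0)\le r^2.$$

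Draw $\sigma$ uniformly and train on $Q_\sigma$. From now on, expectations include $\sigma$. The likelihood factorizes over $j$, so the $\sigma_j$ are independent given the training data. Let $\bar\sigma=\mathbb E[\sigma\mid X_{1:N}]$. Pinsker's inequality in each coordinate gives
$$\mathbb E|\bar\sigma|^2\le2I(\sigma;X_{1:N})\le2Nr^2. \tag{13}$$
Finally, let $\xi=\hat P\phi$.

**Step 1: the kernel score is small.** The kernel $\langle\phi(y),\phi(y')\rangle$ has $\Lambda\le CK$ and $v\le4K$. Put
$$\eta=\frac{\sqrt{\delta K}}m+\frac{\delta K}{m^2},\qquad t=\frac\eta\delta.$$
Conditionally on each $\sigma$, Theorem 4.2 gives $\mathbb E\min\{|\xi-\theta|^2,t\}\le C\eta$. Hence $G_1=\{|\xi-\theta|^2\le t\}$ fails with conditional probability at most $C\delta$.

The event $A=\{|\xi|\le r+\sqrt t\}$ contains $G_1$ and is determined by $\xi$ alone. On $A$, we have $|\xi|\le r+\min\{|\xi-\theta|,\sqrt t\}$. Thus
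$$e:=\mathbb E[|\xi|^2\mathbf 1_A]\le2r^2+C\eta. \tag{14}$$

**Step 2: the bias is small.** Let $f=\langle\sigma,\phi\rangle/\sqrt K$, so that $Q_\sigma f=r$ and $Q_\sigma f^2\le2$. We first show that clipping $f$ to $[-\tau,\tau]$ has little effect:
$$Q_\sigma(|f|-\tau)_+\le2/\tau,\qquad\mathbb E\,\hat P(|f|-\tau)_+\le2/\tau. \tag{15}$$

For $\mathcal H_s$, both left sides vanish, because $|f|\le\|g\|_\infty\le\tau$.

For $\mathcal B_K$, the first bound follows from $(x-a)_+\le x^2/(4a)$. For the second, let $Z=|\bar\sigma|^2$. The $\bar\sigma_j$ are independent and lie in $[-1,1]$. Hence $\mathbb V(Z)\le\mathbb EZ$, which implies $\mathbb E(\sqrt Z-\sqrt{\mathbb EZ})^2\le1$. For $Y\sim\hat P$,
$$|f(Y)|\le\sqrt{\mathbb EZ}+W,\qquad W=\big|\sqrt Z-\sqrt{\mathbb EZ}\big|+\frac{|\langle\sigma-\bar\sigma,Y\rangle|}{\sqrt K}.$$
Given the training data, $Y$ is independent of $\sigma$. The last term therefore has second moment at most $1$, and $\mathbb EW^2\le4$. By (11) and (13), $\sqrt{\mathbb EZ}\le\tau/2$. So the second left side in (15) is at most $\mathbb E(W-\tau/2)_+\le2/\tau$.

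For each $\sigma$, apply Lemma B.4 to the clipped function and to $G_1$. Together with (15), this gives an event $G\subseteq G_1$ with $\mathbb P(G^c)\le C\delta$ and
$$\frac{\mathbb E[\langle\xi,\sigma\rangle\mathbf 1_G]}{\sqrt K}=\mathbb E[\hat Pf\,\mathbf 1_G]\ge r\,\mathbb P(G)-\frac C\tau\ge\frac r2.$$
The last inequality holds for large $C_0$ and small $\delta$.

**Step 3: the correlation must come from the data.** Condition on the training data and the learner's randomness. Then $\langle\xi,\sigma-\bar\sigma\rangle$ has mean zero and variance at most $|\xi|^2$. Its expectation on $A$ therefore vanishes. Since $G\subseteq A$,
$$\big|\mathbb E[\langle\xi,\sigma-\bar\sigma\rangle\mathbf 1_G]\big|=\big|\mathbb E[\langle\xi,\sigma-\bar\sigma\rangle\mathbf 1_{A\setminus G}]\big|\le C\sqrt{\delta e}.$$

By (14) and $\eta\le2K/m$, we have $\delta e\le2\delta r^2+CKr^2/C_0^2$. For large $C_0$ and small $\delta$, the last display is thus at most $r\sqrt K/4$. Combining it with Step 2 gives
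$$\mathbb E[\langle\xi,\bar\sigma\rangle\mathbf 1_G]\ge r\sqrt K/4. \tag{16}$$

**Step 4: conclusion.** By Cauchy–Schwarz and (13), the left side of (16) is at most $\sqrt{2Nr^2e}$. With (14), we obtain
$$\frac K{32N}\le e\le C\Big(\frac\delta m+\frac{\sqrt{\delta K}}m+\frac{\delta K}{m^2}\Big).$$
One of the three terms must be at least $cK/N$. Since $m\le N$,
$$\delta\ge c\min\Big\{\frac{mK}N,\frac{m^2K}{N^2},\frac{m^2}N\Big\}=c\min\Big\{\frac{m^2K}{N^2},\frac{m^2}N\Big\}.$$

This proves (6). For $\mathcal H_s$, substitute (12). The inequality $\delta\ge c\,m^2K/N^2$ becomes $\delta\ge c\,m(m/N^2)^{2s/(2s+d)}$, which proves (5).

The formulas for the worth follow by solving (5) and (6) for $m$. Batches with $m>N$ are excluded by monotonicity, because $\mathcal E(\mathcal Q,N,N)\ge c$ for both classes. ∎

### B.5 Proof of Theorem 5.1

Use the hypercube for $\mathcal H_s$ from Appendix B.4, for which $r=C_0/\sqrt u$ and $K\asymp u^{d/(2s)}$. The derivation of (16) did not use $m\le N$.

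By Bayes' formula,
$$\bar\sigma_j=\tanh\Big(\sum_{i=1}^N\operatorname{artanh}\big(rg_j(X_i)\big)\Big).$$
Given $\sigma$, the summands are independent, are bounded by $Cr$, and have second moment at most $Cr^2/K$. Since $\int g_j=0$, their means are at most $Cr^2/K$ in absolute value.

Apply Bernstein's inequality and a union bound over $j$, noting that $\log(2K/r^2)\le C\log u$. With probability at least $1-r^2$,
$$\|\bar\sigma\|_\infty\le\zeta:=Cr\big(1+\sqrt{N/K}\big)\log u.$$
Here the total mean $CNr^2/K$ is absorbed into $\zeta$ if $Nr^2\le K$. Otherwise $\zeta\ge1$, and the bound is trivial.

The bumps have disjoint supports, so $\|\phi(y)\|_1\le C\sqrt K$ for all $y$. Consequently,
$$\|\xi\|_1\le\sqrt K\big(r+C\,\mathrm{TV}(\hat P,Q_\sigma)\big)\le C\sqrt K.$$

Insert $\langle\xi,\bar\sigma\rangle\le\|\xi\|_1\|\bar\sigma\|_\infty$ into (16), and use $\|\bar\sigma\|_\infty\le1$ on the exceptional event. This gives
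$$\frac r4\le\zeta\big(r+C\,\mathbb E\,\mathrm{TV}(\hat P,Q_\sigma)\big)+Cr^2.$$
For small $\delta$, the last term is at most $r/8$. Therefore
$$\mathbb E\,\mathrm{TV}(\hat P,Q_\sigma)\ge\frac{c\min\{1,\sqrt{K/N}\}}{\log u}-Cr.$$
The supremum over $\mathcal H_s$ is at least this average over $\sigma$. Substituting $r$ and $K$ completes the proof. ∎
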